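# Pareto confidence bounds without the size of the Pareto front: a minimax study

Claude

*Autonomous unpublished manuscript*

***Abstract*—The improved Pareto UCB algorithm deletes an arm by comparing it with a virtual reward vector on the Pareto front. Its confidence intervals grow with the size of the front and with the number $D$ of objectives. We ask whether a virtual reward vector is really harder to estimate than the mean of a real arm, and we determine the minimax budget up to absolute constants. The virtual vectors of the $K$ arms cost no more than their means. The same holds for every point of the front if $D\le4$. From five objectives on, the whole front costs an extra factor of order $\ln\ln K$ at fixed confidence and dimension. We also consider policies that give each Pareto optimal arm half of its uniform share with probability $1-\delta$. Their minimax Pareto projection regret over $N$ pulls has order $\min\{N,\sqrt{KN\ln(D/\delta)}\}$. The number of objectives is thus needed in the logarithm, and the size of the front is not.**

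## I. Introduction

In a multi-objective multi-armed bandit [1], each arm returns a reward vector, and many arms can be optimal at once. Drugan, Nowé and Manderick [2] extend the improved UCB algorithm [3] to this setting. Their algorithm, iPUCB, projects each arm onto the Pareto front $I^*$ and deletes the arm once it is confidently below this *virtual reward vector*. The confidence intervals carry a factor $|I^*|\cdot D$ inside the logarithm. In their experiments, the unknown $|I^*|$ is replaced by 1.

This raises a question: *can a virtual reward vector be estimated as cheaply as a real one?* Estimating each of the $K$ mean vectors within $\varepsilon$, each with confidence $1-\delta$, takes order $K\varepsilon^{-2}\ln(D/\delta)$ pulls. We show that, for small $\varepsilon$, the minimax budget for the virtual vectors of $M$ given points has order

$$
\frac K{\varepsilon^2}\ln\frac1\delta\quad(D\le4),\qquad\quad
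\frac K{\varepsilon^2}\ln\frac{D\,\log_2\!\big(2+\min\{K,M/K\}\big)}{\delta}\quad(D\ge5).\tag{1}
$$

The case $M=\infty$ covers the whole front.

For one objective, the first rate is that of median elimination [4], [5]. For several objectives, the best bound we know in the literature is the union bound $O(K\varepsilon^{-2}\ln(KD/\delta))$ used in Pareto front identification [6]–[8]. The closest other works find good arms in overlapping groups [9] or in intervals [10]. Their groups are known, whereas here the set of arms dominating a point must itself be learned. The works [6]–[10] require all answers to be right simultaneously. We require a separate confidence bound for each point, which suffices for a regret analysis.

A policy that may abandon most of the front can reduce Pareto regret to single objective regret [11], [12]. Balanced sampling of the front, with logarithmic regret on separated instances, is studied in [13]. We obtain the worst-case rate when no Pareto optimal arm may be starved.

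We borrow several tools. Tests in stages of growing length are common in noisy computation [14], [15], and our weight update is adapted from online set cover [16]. For $D\le4$ we use the sampling argument of Clarkson and Shor [17] and a known count of empty orthants [18]. The lower bound for $D\ge5$ uses rectangles of the kind that Pach and Tardos [19] use for $\varepsilon$-nets.

Section II presents the setting. Section III gives the algorithms, Section IV the matching lower bounds, and Section V the conclusions.

## II. The multi-objective multi-armed bandits setting

There are $K$ arms, forming the set $I$. Arm $i$ returns i.i.d. vectors in $[0,1]^D$ with mean $\mu_i$. The arms are independent, but the objectives of one arm need not be. We write $x\preceq y$ if $x^d\le y^d$ for all $d$. A scalar added to a vector is added to every objective. The number of pulls of arm $i$ is $T_i$. Throughout, $0<\varepsilon\le1$ and $0<\delta\le1/8$, and all implied constants are absolute.

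### A. The Pareto projection distance

For $x\in\mathbb R^D$, the signed *projection distance* and the *virtual reward vector* are

$$\Delta(x)=\max_{i\in I}\min_d\,(\mu_i^d-x^d),\qquad \nu^*(x)=x+\Delta(x).\tag{2}$$

The function $\Delta$ is 1-Lipschitz in the maximum norm, and some Pareto optimal arm attains the maximum in (2). By definition,

$$\text{every arm } i \text{ has an objective } d \text{ with } \mu_i^d\le\nu^{*d}(x).\tag{3}$$

Put $\Delta_i=\Delta(\mu_i)$, which is the distance of [2] divided by $\sqrt D$. The cumulative regret is $\sum_i\Delta_i\,\mathbb E[T_i]$.

A policy is *$(\varepsilon,\delta)$-accurate* on a known set $\mathcal X\subseteq\mathbb R^D$ if, in every environment, its output $\widehat\Delta$ satisfies

$$\mathbb P\big(|\widehat\Delta(x)-\Delta(x)|>\varepsilon\big)\le\delta\qquad\text{for each }x\in\mathcal X.$$

Let $N^*$ be the smallest fixed budget that suffices for every $\mathcal X$ with at most $M$ points. For $M=\infty$ we allow $\mathcal X=\mathbb R^D$, so a point that is independent of the samples can be named after sampling has ended. We write $\kappa=\min\{K,M/K\}$.

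*Example 1:* Let each arm return one fair coin flip, copied to all objectives. After $n\ge\ln K$ pulls per arm, the empirical front overshoots the true one by order $\sqrt{\ln K/n}$. With a single leading arm, we could check the overshoot by pulling that arm again. A general front can have $K$ leaders, and we must decide how carefully to check each one. □

### B. Proposals and tests

Fix $0<u\le1$ and $0<\alpha\le1/16$. Let $m=\lceil8u^{-2}\ln(2D/\alpha)\rceil$, so that $mu^2\ge27$.

The *proposal* $z_i$ of arm $i$ is obtained by averaging $m$ pulls, subtracting $u$, and rounding each objective down to a multiple of $u$. It is *good* if $\mu_i-3u\preceq z_i\preceq\mu_i$. By Hoeffding's inequality, this has probability at least $1-\alpha$. The *excess* of arm $i$ is $e_i=\max_d(z_i^d-\mu_i^d)$.

For $p\in(0,1]$, the procedure $\mathrm{Test}(i,p)$ has $R$ stages, where $R\ge1$ is the least integer with $8^Rmu^2\ge\ln(1/p)$. Stage $r$ computes the average $\bar X_r$ of $8^rm$ fresh pulls. It *fails* if

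$$\max_d\,(z_i^d-\bar X_r^d)>(1-2^{-r})u.$$

The test rejects at the first failure and accepts if there is none.

For the analysis, imagine that the stages continue for ever, and let $L$ be the first that fails. Put $a_i=\mathbb P(L=\infty)$, so that the test accepts with probability at least $a_i$ for every $p$. Let $Y$ be the total length of stages $1,\dots,L$ if $2\le L<\infty$, and let $Y=0$ otherwise.

*Lemma 1:* Given the proposals, the following hold.

- (a) If $e_i\le0$, then $a_i\ge1-\alpha$.
- (b) If $e_i\ge(t+1)u$ for an integer $t\ge1$, the test accepts with probability at most $\alpha^tp$.
- (c) The test uses at most $m(8+\ln(1/p))$ pulls, and at most $8m+Y$ if $L<\infty$. Moreover, $\mathbb EY\le10\alpha m$ and $\mathbb EY^2\le64m^2$.

*Proof:* Call stage $r$ accurate if $\|\bar X_r-\mu_i\|_\infty\le2^{-r-2}u$. It is inaccurate with probability at most $2D\exp(-2^rmu^2/8)\le\alpha^{2^r}\le\alpha^{2r}$.

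(a) If $e_i\le0$, no accurate stage fails, and $\sum_r\alpha^{2r}\le\alpha$.

(b) Passing stage $R$ requires $\bar X_R^d-\mu_i^d\ge tu$ in the objective attaining $e_i$. This has probability at most $\exp(-2t^28^Rmu^2)\le(\alpha p)^{t^2}$.

(c) Stages $1,\dots,r$ take at most $\frac878^rm$ pulls. If $R=1$, the test takes $8m$ pulls. Otherwise, the minimality of $R$ bounds its length by $\frac{64}7u^{-2}\ln(1/p)\le m\ln(1/p)$. The bound $8m+Y$ holds by definition.

The threshold rises by $2^{-r-1}u$ from stage $r$ to stage $r+1$. If both stages are accurate, the statistic rises by less than this. Hence $\mathbb P(L=r+1)\le2\alpha^{2r}$ for $r\ge1$, and on this event $Y\le\frac{64}78^rm$. Summing the geometric series gives both moments. ■

Our algorithms choose a set $A$ of accepted arms and return

$$\widehat\Delta(x)=\max_{i\in A}\min_d\,(z_i^d-x^d).\tag{4}$$

They return 0 if $A$ is empty or the run is halted at its budget. If an arm attaining the maximum in (2) has a good proposal and belongs to $A$, then

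$$\widehat\Delta(x)\ge\Delta(x)-3u.\tag{5}$$

The main task is therefore to prevent overestimation.

## III. Improved Pareto confidence bounds

### A. Any number of objectives

Algorithm 1 protects a family $\mathcal F$ of at most $F$ sets of arms against false acceptances. The family may depend on the proposals. A set gains weight whenever one of its members is rejected, and members of heavy sets are tested more carefully.

**Algorithm 1** Weighted verification

1. Draw the proposals. Set $A\leftarrow\emptyset$ and $w_S\leftarrow K/F$ for all $S\in\mathcal F$.
2. For $i=1,\dots,K$:
   - Set $q_i\leftarrow\sum_{S\ni i}w_S$ and $\eta_i\leftarrow1/(1+q_i)$. Run $\mathrm{Test}(i,\eta_i^2)$.
   - If it accepts, add $i$ to $A$ and set $w_S\leftarrow0$ for all $S\ni i$.
   - If it rejects, set $w_S\leftarrow(1+\eta_i)w_S$ for all $S\ni i$.

**Theoretical analysis.** Write $\log_2^+=\max\{0,\log_2\}$.

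*Lemma 2:* Algorithm 1 has the following properties.

- (a) It uses at most $23mK$ pulls with probability at least $1-\alpha$, and $\mathbb E\sum_iT_i^2\le K(23m)^2$.
- (b) Given the proposals, if every arm of $S\in\mathcal F$ has excess at least $2u$, then $\mathbb P(A\cap S\ne\emptyset)\le\alpha\big(6+2\log_2^+(F/K)\big)$.

*Proof:* (a) The total weight starts at no more than $K$. A rejection adds $q_i\eta_i<1$, and an acceptance removes $q_i$. Hence $\sum_{i\in A}q_i\le2K$. By Lemma 1(c),

$$T_i\le9m+2m\ln(1+q_i)\mathbf 1\{i\in A\}+Y_i.$$

Thus $\sum_iT_i\le13mK+\sum_iY_i$, and Markov's inequality gives the first claim. Since $\ln(1+q)\le\sqrt q$, we also have $\mathbb E\sum_iT_i^2\le3(81+8+64)m^2K\le K(23m)^2$.

(b) Let $S'$ consist of the members of $S$ tested up to and including its first accepted member, with $S'=S$ if none is accepted. By Lemma 1(b), the probability in question is at most $\alpha\,\mathbb E\sum_{i\in S'}\eta_i^2$.

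Consider the members of $S'$ tested while $w_S\in[2^k,2^{k+1})$. Each one except the last multiplies $w_S$ by $1+\eta_i\ge2^{\eta_i}$ and leaves it in this interval. Their values $\eta_i$, including the last, therefore sum to at most 2. Each value is at most $\min\{1,2^{-k}\}$, because $q_i\ge w_S$. Hence

$$\sum_{i\in S'}\eta_i^2\le\sum_{k\ge\lfloor\log_2(K/F)\rfloor}2\min\{1,2^{-k}\}\le6+2\log_2^+(F/K).\qquad■$$

*Theorem 1:* For all $K$, $D$ and $M$,

$$N^*=O\Big(\frac K{\varepsilon^2}\ln\frac{D\log_2(2+\kappa)}\delta\Big).$$

*Proof:* Put $U(y)=\{i:y\preceq z_i\}$, and halt Algorithm 1 if it would exceed $23mK$ pulls. Suppose that, for some $\theta\in[2u,3u)$, the set $U(\nu^*(x)+\theta)$ is empty or belongs to $\mathcal F$. By (3), all its arms have excess at least $2u$. If none is accepted, then (4) is less than $\Delta(x)+\theta$. Combining this with (5), Lemma 1(a) and Lemma 2 gives

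$$\mathbb P\big(|\widehat\Delta(x)-\Delta(x)|>3u\big)\le\alpha\big(9+2\log_2^+(F/K)\big).\tag{6}$$

*Case (a): $M\ge K^2$.* Let $\mathcal F$ consist of all nonempty sets $U(y)$. There are at most $F=K^D$ of them. Take $u=\varepsilon/3$ and $\alpha=\delta/(9+2D\log_2K)$. Then (6) gives accuracy on all of $\mathbb R^D$, and $23mK$ has the stated order.

*Case (b): $M<K^2$.* The following procedure works for any finite $M$. Run Algorithm 1 afresh in rounds $k=k_0,\dots,0$, where $k_0=\lfloor\log_2(1/\varepsilon)\rfloor$. Round $k$ uses

$$\varepsilon_k=2^k\varepsilon,\qquad u=\varepsilon_k/3,\qquad F=13M,\qquad\alpha=\frac{2^{-k-1}\delta}{9+2\log_2^+(F/K)}.$$

Let $\widetilde\Delta$ be the estimate from the previous round. Initially $\widetilde\Delta(x)=-\max_dx^d$, whose error is at most $1\le2\varepsilon_{k_0}$. The family consists of the sets

$$U\big(x+\widetilde\Delta(x)+tu\big),\qquad x\in\mathcal X,\quad t=-4,\dots,8.$$

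If $|\widetilde\Delta(x)-\Delta(x)|\le2\varepsilon_k=6u$, one of these sets has the form required for (6). The new error at $x$ is then at most $\varepsilon_k$, except with probability $2^{-k-1}\delta$. A union bound over the rounds proves accuracy. Round $k$ has budget

$$O\Big(4^{-k}\frac K{\varepsilon^2}\Big(k+\ln\frac{D\log_2(2+M/K)}\delta\Big)\Big),$$

and these budgets sum to the stated order. ■

*Corollary 1:* Let $n=C\varepsilon^{-2}\ln(D/\delta)$, for a suitable absolute constant $C$. There is a policy with at most $Kn$ pulls and $\mathbb E\sum_iT_i^2\le Kn^2$ whose estimates satisfy $\mathbb P(|\widehat\Delta_i-\Delta_i|>\varepsilon)\le\delta$ for each arm $i$.

*Proof:* Let $x_i$ be the average of $\lceil2\varepsilon^{-2}\ln(4D/\delta)\rceil$ pulls of arm $i$. By the Lipschitz property, $|\Delta(x_i)-\Delta_i|\le\varepsilon/2$ with probability at least $1-\delta/2$. Apply the procedure of Case (b) to $x_1,\dots,x_K$ with parameters $(\varepsilon/2,\delta/2)$. The second moment bound follows from Lemma 2(a) and Minkowski's inequality over the rounds. ■

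### B. At most four objectives

By duplicating objectives, we may assume $D=4$. A *layer* is the set of all arms whose proposals take a given value in a given objective. Each arm lies in four layers.

Fix a layer $J$ with $n$ arms. Replace the three remaining objectives of its proposals by their ranks, breaking ties by arm index. This gives points $y_i\in\{1,\dots,n\}^3$. For $v\in\{0,\dots,n\}^3$, define the *orthant*

$$O(v)=\{i\in J:y_i^d>v^d\text{ for }d=1,2,3\}.$$

For $B\subseteq J$, the set $V(B)$ of *corners* consists of the minimal $v$ with $O(v)\cap B=\emptyset$. Every orthant disjoint from $B$ is contained in the orthant of a corner.

*Lemma 3:* We have $|V(B)|\le2|B|+1$. If $B$ contains each arm $i$ independently with probability $\pi_i$, then

$$\mathbb E\sum_{v\in V(B)}\exp\Big(\frac12\sum_{i\in O(v)}\pi_i\Big)\le8\Big(1+\sum_{i\in J}\pi_i\Big).$$

*Proof:* Let $H(v)$ be the set of at most three arms that share a coordinate with $v$. Call $v$ regular if $y_i^d=v^d$ implies that $y_i$ exceeds $v$ in the other two coordinates. Minimality means that lowering any positive coordinate of $v$ by one brings a member of $B$ into the orthant. So $v\in V(B)$ exactly when $v$ is regular, $H(v)\subseteq B$ and $O(v)\cap B=\emptyset$.

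Insert the points of $B$ by decreasing third coordinate, and track the corners of their projections onto the first two coordinates. For each $v\in V(B)$, the pair $(v^1,v^2)$ is a planar corner once the points with $y_i^3>v^3$ have been inserted. Distinct corners give distinct pairs, by minimality.

There is initially one planar corner. A new one shares a coordinate with the point just inserted, and no two planar corners of the same set share a coordinate. Each insertion therefore creates at most two, which proves the count.

Now let $B'$ be drawn with probabilities $\pi_i/2$. Since $(1-\pi)e^{\pi/2}\le1-\pi/2$, every regular $v$ satisfies

$$\mathbb P(v\in V(B))\prod_{i\in O(v)}e^{\pi_i/2}\le\prod_{i\in H(v)}\pi_i\prod_{i\in O(v)}\Big(1-\frac{\pi_i}2\Big)\le8\,\mathbb P(v\in V(B')).$$

Sum over $v$ and apply the count to $B'$. ■

Algorithm 2 tests random samples of doubling size. Each phase protects the orthants left empty by the previous phase.

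**Algorithm 2** Verification of a layer

1. Set $k_0\leftarrow\lceil\log_2n\rceil$ and $B_{k_0+1}\leftarrow\emptyset$.
2. For $k=k_0,\dots,0$, with $\rho=2^{-k}$ and $V=V(B_{k+1})$:
   - Set $V_i\leftarrow\{v\in V:i\in O(v)\}$ for $i\in J$, and $W_v\leftarrow\rho\sum_{i\in O(v)}1/|V_i|$ for $v\in V$.
   - Set $p_i\leftarrow\rho\big/\big(|V_i|\max_{v\in V_i}(1+W_v)\big)$, or $p_i\leftarrow1$ if $V_i=\emptyset$.
   - Select each arm independently with probability $\rho$, and run $\mathrm{Test}(i,p_i)$ on the selected arms.
   - Let $B_k$ be the set of arms accepted in this phase.
3. Return $B_0$.

*Lemma 4:* Given the proposals, Algorithm 2 uses at most $662mn$ pulls in expectation. If all arms of an orthant $S$ have excess at least $(t+1)u$ for an integer $t\ge1$, then $\mathbb P(B_0\cap S\ne\emptyset)\le2\alpha^t$.

*Proof:* If $S\cap B_{k+1}=\emptyset$, then $S\subseteq O(v)$ for some $v\in V$. By Lemma 1(b), phase $k$ then accepts a member of $S$ with probability at most

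$$\alpha^t\sum_{i\in O(v)}\rho p_i\le\alpha^t\rho\,\frac{W_v}{1+W_v}\le\alpha^t2^{-k}.$$

Summing over $k$ proves the second claim.

By Lemma 1(c), a test costs at most $m(9+a_i\ln(1/p_i))$ pulls in expectation. Put $b_v=\rho\sum_{i\in O(v)}a_i$. The definitions give

$$\ln(1/p_i)\le k+\sum_{v\in V_i}\big(1+\sqrt{W_v}\big),\qquad\sum_{v\in V}W_v\le\rho n.$$

Using $b\sqrt W\le(b^2+W)/2$ and $b+b^2/2\le16e^{b/4}$, we obtain

$$\sum_i\rho a_i\ln(1/p_i)\le(k+1)\rho n+16\sum_{v\in V}e^{b_v/4}.$$

For $k<k_0$, condition on the history before phase $k+1$. Then $B_{k+1}$ contains the arms independently, with probabilities $\pi_i\in[\rho a_i/2,\rho/2]$. Since $\rho n>1/2$, Lemma 3 gives

$$\mathbb E\sum_{v\in V}e^{b_v/4}\le8(1+\rho n/2)\le20\rho n.$$

This also holds for $k=k_0$, where there is one corner and $b_v\le1$. So phase $k$ costs at most $(k+330)2^{-k}mn$ pulls in expectation. The sum over $k$ is at most $662mn$. ■

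*Theorem 2:* If $D\le4$, then $N^*=O(K\varepsilon^{-2}\ln(1/\delta))$, even for $M=\infty$.

*Proof:* Take $u=\varepsilon/3$ and $\alpha=1/64$. Draw the proposals, run Algorithm 2 on every nonempty layer, and let $A$ consist of the arms returned in all four of their layers. The expected number of pulls is at most $2649mK$. Halt at $1/\alpha$ times this number, which happens with probability at most $\alpha$.

Fix $x$. In the unhalted run, (5) fails with probability at most $5\alpha$. Let $y$ be $\nu^*(x)$ rounded up to the grid $u\mathbb Z^4$. If (4) is at least $\Delta(x)+3u$, some $i\in A$ has $\min_d(z_i^d-y^d)=(t+1)u$ for an integer $t\ge1$. This arm belongs to one of the sets

$$S_{d,t}=\{j:\ z_j^d=y^d+(t+1)u,\ \ y+(t+1)u\preceq z_j\}.$$

Each nonempty $S_{d,t}$ is an orthant of one layer. By (3), its arms have excess at least $(t+1)u$. Lemma 4 therefore bounds the probability of this event by $4\sum_{t\ge1}2\alpha^t\le9\alpha$.

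The error at $x$ thus exceeds $\varepsilon$ with probability at most $15\alpha<1/4$. The pointwise median of $O(\ln(1/\delta))$ independent runs is $(\varepsilon,\delta)$-accurate. ■

### C. Safe deletion of suboptimal arms

Let the horizon be $N\ge2K$. Call a policy *$\delta$-safe* if, in every environment, each Pareto optimal arm $h$ satisfies

$$\mathbb P\big(T_h\ge\lfloor N/(2K)\rfloor\big)\ge1-\delta.$$

Algorithm 3 keeps the halving rounds of iPUCB but uses the estimates of Corollary 1. It ends with MOSS [20], whose regret over $n$ pulls of $K$ arms with scalar rewards in $[0,1]$ is $O(\sqrt{Kn})$.

Put

$$\varepsilon=C_1\sqrt{K\ln(D/\delta)/N},\quad\varepsilon_k=2^k\varepsilon,\quad\delta_k=4^{-k-1}\delta,\quad n_k=C\varepsilon_k^{-2}\ln(D/\delta_k).$$

Choose the absolute constant $C_1$ so that $K\sum_{k\ge0}n_k\le N/2$. If this gives $\varepsilon>1$, the policy simply pulls all arms in turn.

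**Algorithm 3** Safe Pareto UCB

1. Make all arms active.
2. For $k=\lfloor\log_2(1/\varepsilon)\rfloor,\dots,0$, apply Corollary 1 to the active arms with parameters $(\varepsilon_k,\delta_k)$. Delete the arms whose estimate exceeds $\varepsilon_k$.
3. Pull each remaining arm $\lfloor N/(2K)\rfloor$ times.
4. Spend the rest of the budget running MOSS on the first objective of all $K$ arms.

*Theorem 3:* This policy is $\delta$-safe, and its regret is $O\big(\min\{N,\sqrt{KN\ln(D/\delta)}\}\big)$.

*Proof:* The regret never exceeds $N$, which settles the case $\varepsilon>1$. A Pareto optimal arm has distance 0 within any active set containing it. It is therefore deleted in round $k$ with probability at most $\delta_k$. Safety follows because $\sum_k\delta_k\le\delta$.

Let $I_k$ be the active set at the start of round $k$, and let $I_{-1}$ be the final active set. We claim that

$$\Delta_i^2\,\mathbb P(i\in I_k)\le16\varepsilon_k^2\qquad(k\ge-1).\tag{7}$$

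This is clear if $\Delta_i\le4\varepsilon_k$. Otherwise, there is a round $l>k$ with $2\varepsilon_l<\Delta_i\le4\varepsilon_l$. Let $h$ be a Pareto optimal arm attaining $\Delta_i$ in (2). While $h$ and $i$ are active, the distance of $i$ within the active set equals $\Delta_i$.

So $i$ survives round $l$ only if $h$ was deleted earlier or the estimate for $i$ errs by more than $\varepsilon_l$. This has probability at most $\sum_{j\ge l}\delta_j\le4^{-l-1}$. The left side of (7) is then at most $4\varepsilon^2\le16\varepsilon_k^2$, as claimed.

By Cauchy–Schwarz, (7) and Corollary 1, the regret of round $k$ is at most

$$\sqrt{16K\varepsilon_k^2}\cdot\sqrt{Kn_k^2}=4K\varepsilon_kn_k.$$

These terms sum to $O(K\varepsilon^{-1}\ln(D/\delta))$. By (7), Step 3 costs at most $N\varepsilon$. Step 4 costs $O(\sqrt{KN})$, because $\Delta_i\le\max_j\mu_j^1-\mu_i^1$. Substituting $\varepsilon$ completes the proof. ■

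## IV. Lower bounds

In this section the objectives of each arm are independent. We first give an adaptive form of the classical second moment method for testing against a mixture [21].

Let $P$ be an environment in which $s$ specified (arm, objective) pairs give Bernoulli$(1/2)$ rewards. Let $P_j$ be obtained by changing the mean of pair $j$ to $1/2+\gamma$, where $|\gamma|\le1/4$. Here $T_j$ counts the pulls of the arm of pair $j$.

*Lemma 5:* For every policy with a finite budget, every event $E$ of its run and every $\tau\ge0$,

$$\frac1s\sum_jP_j(E)\le P(E)+\frac1s\sum_jP_j(T_j>\tau)+\sqrt{\frac{e^{4\gamma^2\tau}-1}s},\tag{8}$$

$$P(E,\ T_j\le\tau)^2\le e^{6\gamma^2\tau}P_j(E).\tag{9}$$

*Proof:* Let $Z_j$ be the product of $1+2\gamma(2X-1)$ over the first $\min\{T_j,\lfloor\tau\rfloor\}$ observations $X$ of pair $j$. On $\{T_j\le\tau\}$, this is the likelihood ratio of $P_j$ to $P$.

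Under $P$, the running products for $Z_j$ and for $Z_jZ_{j'}$, with $j\ne j'$, are martingales of mean one. Each factor has second moment $1+4\gamma^2$, so $\mathbb EZ_j^2\le e^{4\gamma^2\tau}$. The average of the $Z_j$ thus has mean one and variance at most $(e^{4\gamma^2\tau}-1)/s$. Since $P_j(E)\le P_j(T_j>\tau)+\mathbb E[Z_j\mathbf 1_E]$, this gives (8).

Likewise, $\mathbb E[1/Z_j]\le(1-4\gamma^2)^{-\tau}\le e^{6\gamma^2\tau}$, and Cauchy–Schwarz gives (9). ■

*Theorem 4:* If $K\ge4$ and $\varepsilon\le1/(3K)$, then $N^*$ is at least a positive constant times the rate (1), for all $D$ and all $M\ge1$.

*Proof:* Put $\gamma=3\varepsilon$, and consider an accurate policy with budget $N$. We prove three bounds, whose maximum has the required order.

*Case (a): the confidence.* Let the first objective of every arm be Bernoulli$(1/2)$, and let the other objectives equal 1. Then $\Delta(0)=1/2$. Raising the first mean of one arm by $\gamma$ gives $\Delta(0)=1/2+\gamma$.

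For $\tau=4N/K$, some arm $j$ has $P(T_j>\tau)\le1/4$. Apply (9) to $E=\{\widehat\Delta(0)\le1/2+\gamma/2\}$. This gives $(5/8)^2\le\delta e^{6\gamma^2\tau}$, so $N=\Omega(K\varepsilon^{-2}\ln(1/\delta))$.

*Case (b): the number of objectives.* Give each arm Bernoulli objectives of mean $1/2$, except for one uniformly and independently chosen objective of mean $1/2-\gamma$. Then $\Delta(0)=1/2-\gamma$.

Pick an arm $i$ uniformly, and let $P$ be the environment in which its low objective is restored to $1/2$. There $\Delta(0)=1/2$. Given $i$ and the other arms, the original environment is uniform among $s=D$ perturbations of $P$ by $-\gamma$.

Since $i$ is independent of the original environment, the average probability there of $T_i>\tau=4N/K$ is at most $1/4$. Averaging (8) for $E=\{\widehat\Delta(0)<1/2-\gamma/2\}$ gives

$$\frac78\le\frac18+\frac14+\sqrt{\frac{e^{4\gamma^2\tau}-1}s},\qquad\text{hence}\qquad4\gamma^2\tau\ge\ln(1+s/4).\tag{10}$$

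Thus $N=\Omega(K\varepsilon^{-2}\ln(1+D/4))$.

*Case (c): the front, when $D\ge5$.* We may assume $\kappa\ge4$, since otherwise the first two cases suffice. Let $h\ge1$ be the largest integer with $(h+1)2^h\le\kappa$, and put

$$s=h+1,\qquad\beta=\lfloor K/(s2^h)\rfloor,\qquad n=\beta s2^h.$$

Then $s>\frac12\log_2\kappa$ and $K/2\le n\le K$.

For each level $l=0,\dots,h$, cut the unit square into $\beta2^l$ equal columns and $2^{h-l}$ equal rows. This gives $n$ rectangles in all. A *centre* is the midpoint of a cell in the grid with $\beta2^h$ columns and $2^h$ rows. There are $\beta4^h\le K\kappa\le M$ centres, and each rectangle contains $2^h$ of them. A centre $c$ lies in a set $S_c$ of $s$ rectangles. Its distance from their sides is at least $1/(\beta2^{h+1})\ge1/K\ge\gamma$.

Give each rectangle $Q=[l_1,r_1]\times[l_2,r_2]$ a bit $\xi_Q$ and an arm with mean

$$\big(1-l_1,\ r_1,\ 1-l_2,\ r_2,\ \tfrac12+\gamma\xi_Q,\ 1,\dots,1\big).$$

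The fifth objective is Bernoulli, and the others are deterministic. Any remaining arms return 0. Call this environment $P_\xi$. The query points are

$$x_c=\big(1-c_1,\ c_1,\ 1-c_2,\ c_2,\ \tfrac12,\ 0,\dots,0\big).$$

An arm in $S_c$ exceeds $x_c$ by at least $\gamma$ in every objective but the fifth. Every other arm is below $x_c$ in some objective. Therefore

$$\Delta(x_c)=\gamma\max_{Q\in S_c}\xi_Q.$$

Choose $c$ uniformly, and then $J$ uniformly in $S_c$. Set $\xi_J=1$, set the other bits of $S_c$ to 0, and draw all remaining bits independently from Bernoulli$(1/3)$. We show that the policy cannot concentrate its pulls on $J$.

Let $\lambda$ be the law under which all $n$ bits are independent Bernoulli$(1/3)$. The rectangle $J$ is uniform, and given $J$, the centre $c$ is uniform in $J$. So, given $J$, the density of $\xi$ with respect to $\lambda$ is

$$f_J(\xi)=2^{-h}\sum_{c\in J}3\xi_J\prod_{Q\in S_c\setminus\{J\}}\tfrac32(1-\xi_Q).$$

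For independent uniform centres $c,c'$ in $J$,

$$\mathbb E_\lambda f_J^2=3\,\mathbb E\big[(3/2)^{|S_c\cap S_{c'}|-1}\big].$$

Suppose $J$ has level $l$. The two centres share a rectangle of level $l+k$ exactly when they fall in the same one of $2^k$ equal columns of $J$. For level $l-k$, the same holds with rows. Hence $|S_c\cap S_{c'}|-1=G_1+G_2$, where $G_1$ and $G_2$ are independent and each satisfies $\mathbb P(G\ge k)\le2^{-k}$. It follows that

$$\mathbb E(3/2)^{G}\le\sum_{k\ge0}2^{-k-1}(3/2)^k=2,\qquad\text{so}\qquad\mathbb E_\lambda f_J^2\le12.$$

In any run, at most $N/\tau$ arms are pulled more than $\tau$ times. By Cauchy–Schwarz,

$$\mathbb P(T_J>\tau)=\frac1n\sum_Q\mathbb E_\lambda\big[f_Q(\xi)P_\xi(T_Q>\tau)\big]\le\sqrt{\frac{12N}{n\tau}}.$$

The right side equals $1/4$ for $\tau=192N/n$.

Finally, condition on $c$ and on the bits outside $S_c$. Apply (8) to $E=\{\widehat\Delta(x_c)>\gamma/2\}$, with $P$ the environment in which all bits of $S_c$ vanish. Averaging gives (10) again. Thus $N=\Omega(K\varepsilon^{-2}\ln(1+s/4))$, where $s>\frac12\log_2\kappa$. ■

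*Theorem 5:* For $K\ge2$ and $N\ge2K$, every $\delta$-safe policy has regret $\Omega\big(\min\{N,\sqrt{KN\ln(D/\delta)}\}\big)$ in some environment.

*Proof:* Let $0<\gamma\le1/4$. Arm 1 returns $1/2+\gamma/2$ in every objective, and all objectives of the other arms are Bernoulli$(1/2)$. Each arm $i>1$ has $\Delta_i=\gamma/2$. It becomes Pareto optimal if any one of its $D$ means is raised by $\gamma$.

Fix $i>1$, put $\tau=\lfloor N/(2K)\rfloor$, and let $E=\{T_i\ge\tau\}$. Apply Lemma 5 to the policy stopped at the $\tau$-th pull of arm $i$. Safety gives $P_j(E)\ge1-\delta$ for all $D$ perturbations.

- If $4\gamma^2\tau\le\ln(1+D/4)$, then (8) gives $P(E)\ge3/8$.
- If $6\gamma^2\tau\le\ln(1/(4\delta))$, then (9), applied to the complement of $E$, gives $P(E)\ge1/2$.

Take the largest $\gamma\le1/4$ that meets at least one of these conditions. Then $\gamma=\Omega\big(\min\{1,\sqrt{\ln(D/\delta)/\tau}\}\big)$, and the regret is at least $\frac3{16}(K-1)\tau\gamma$. ■

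**Discussion.** Theorems 1, 2 and 4 establish (1) for $K\ge4$ and $\varepsilon\le1/(3K)$. Only Case (c) of Theorem 4 needs $\varepsilon$ this small, and the other two cases hold for $\varepsilon\le1/12$. Those cases query only the point 0. Letting one arm always return 0 therefore shows that Corollary 1 is optimal as well.

Unequal sampling is essential. For a policy that pulls all arms equally often, like the baseline in [2], apply (8) to the environment of Case (a) with $s=K$ and $\tau=\lceil N/K\rceil$. Such a policy needs $\Omega(\varepsilon^{-2}\ln K)$ pulls per arm for a single virtual vector.

## V. Conclusions

The virtual reward vectors of the arms can be estimated as cheaply as their means, whatever the size of the Pareto front. Of the two factors $|I^*|$ and $D$ in the confidence intervals of iPUCB, safe deletion requires only $D$. Confidence bounds at every point of the front have the same cost up to four objectives. From five objectives on, an additional term of order $K\varepsilon^{-2}\ln\ln K$ is necessary and sufficient for small $\varepsilon$.

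These are worst-case rates with unoptimised constants. Safety guarantees each Pareto optimal arm a minimum share of the pulls, which is weaker than the equal frequencies measured by the Kullback-Leibler regret of [2].
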